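# An Exact Comparison between LARS and LDSR over Finite Vocabularies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leone, Manna, Morelli and Perri proved that two Datalog-based languages for stream reasoning are incomparable: LDSR, and LARS$_D$, the LARS programs with time-based windows and a unique answer stream. They also gave seven fragments that can be translated. We characterize the largest translatable fragment in both directions, for each of their three output profiles, with and without auxiliary predicates. As in their work the vocabulary is finite, and our translations depend on it. One of the twelve cases uses order comparisons between time points. For LARS$_D$ programs with time offsets and windows written in unary, we prove two further results. Translatability is 2EXPSPACE-complete in five of the six cases; the sixth is 2EXPSPACE-hard and its decidability is left open. With auxiliary predicates, the worst-case memory of a translation is triply exponential for the atomic profile and doubly exponential for the other two.

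## 1 Introduction

Stream reasoning studies inference over data that arrive continuously [1]. Two of its rule languages come from Answer Set Programming. A LARS program [2] sees a whole timeline and may derive atoms anywhere on it. A program of LDSR, the language of the system I-DLV-sr [3], processes one time point after another and looks back through a bounded window.

Leone, Manna, Morelli and Perri [4] compare the two languages under three output profiles, called *atomic*, *bound* and *full*. They call a translation *strict* if it needs no auxiliary predicates. Their main theorem says that neither language can be translated into the other under any profile. It rests on two counterexamples: a LARS program that reads the future, and an LDSR program that derives input atoms. They then give sufficient conditions for translatability, the fragments $F_1,\dots,F_7$, and leave the search for larger fragments open.

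This paper replaces incomparability by necessary and sufficient conditions in all twelve cases. Under the atomic profile with auxiliary predicates, the two counterexamples of [4] turn out to exhibit the only obstacles. From LDSR to LARS$_D$, the six notions of translatability coincide if time points can be compared by order. In the other direction they are pairwise different. For that direction we also determine the memory that non-strict translations need, and the complexity of recognizing five of the six fragments. The criterion for the sixth, the strict atomic one, is exact, but we do not know whether it is decidable.

Several earlier results and techniques are relevant. Beck, Dao-Tran and Eiter [2] relate propositional LARS to temporal logic and regular languages. Mantenoglou [5] translates a stratified, forward-propagating fragment of plain LARS into Temporal Datalog. Ronca et al. [6] study dependence on future and past data within Temporal Datalog. Our automaton for answer streams follows the projection and complementation method of Cabalar and Demri [7] for temporal equilibrium logic, where satisfiability is EXPSPACE-complete [8]. Our lower bounds combine the saturation technique of Eiter and Gottlob [9] with nested counters in the style of Stockmeyer [10]. The test for strict translatability adapts the classical pair test for finite-memory machines [11].

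## 2 Preliminaries

We fix a finite set $\mathcal C$ of constants, containing $1$, and finitely many extensional predicates, divided into stream and background predicates. Their ground atoms form the sets $G_S$ and $G_B$. We assume $G_S\ne\emptyset$ and fix an atom $e\in G_S$. Fresh intensional predicates and variables are available when needed.

Let $\Gamma=2^{G_S}$. An *input stream* is a word $I=I_0\cdots I_n\in\Gamma^+$, and $I_{|t}=I_0\cdots I_t$. A *background* is a set $B\subseteq G_B$. We write $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$.

### 2.1 LARS syntax and semantics

A *time term* has the form $k$, $T+k$ or $T-k$, where $k\in\mathbb N$ and $T$ is a time variable. As in [4], time variables are not arguments of predicates. Formulas are built from atoms, $\top$ and comparisons ($=,\ne,\le$) of time terms. The constructors are the Boolean connectives and $\Diamond,\Box,@_\tau,\boxplus^w,\triangleright$.

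A ground formula is evaluated on a stream with time points $[0,n]$, relative to an interval $J\subseteq[0,n]$ and a point $i\in J$.

- An atom holds if it belongs to $B$ or to the stream at $i$.
- $\Diamond\alpha$ holds if $\alpha$ holds at some point of $J$, and $\Box\alpha$ holds if $\alpha$ holds at every point of $J$.
- $@_k\alpha$ holds if $k\in J$ and $\alpha$ holds at $k$.
- $\boxplus^w$ replaces $J$ by $J\cap[i-w,i]$, and $\triangleright$ resets $J$ to $[0,n]$.

A program is a finite set of rules $\alpha\leftarrow\beta_1,\dots,\beta_k$, whose heads and bodies consist of formulas. It is grounded over $\mathcal C$ and $[0,n]$. At evaluation time $t$, rules are evaluated with $J=[0,n]$ and $i=t$. The formula $\mathit{now}(\tau):=\boxplus^0@_\tau\top$ then says that $\tau=t$.

An *interpretation* adds intensional atoms to $I$. Its *reduct* consists of the ground rules whose bodies it satisfies. It is an *answer stream* if it is a minimal model of its reduct among interpretations. LARS$_D$ consists of the programs with exactly one answer stream for all $B,I,t$.

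For $P\in$ LARS$_D$, let $A(I,t)_i$ be the set of intensional atoms at point $i$ of this answer stream. We omit $B$ from the notation. By minimality, $A(I,t)_i$ is contained in the set $H_P$ of ground atoms over the intensional predicates of $P$. The *size* $s$ of $P$ is the length of $P$ together with the vocabulary, with arities, window widths and the numbers in time terms written in unary.

The translations in [4] use $=$ and $\neq$ between time terms, but not $\le$. Our theorems hold with or without $\le$, except for the strict full case of Theorem 1(a), where we use it.

### 2.2 LDSR syntax and semantics

For an atom $a$ and a finite nonempty set $D\subset\mathbb N$ of *offsets*, the streaming atoms are

$$a\ \mathbf{at\ least}\ c\ \mathbf{in}\ D,\qquad a\ \mathbf{always\ in}\ D,\qquad a\ \mathbf{count}\ c\ \mathbf{in}\ D.$$

At time $t$ they say that $a$ holds at no fewer than $c$, at all, or at exactly $c$ of the points $t-d\ge0$ with $d\in D$. We abbreviate $a\ \mathbf{at\ least}\ 1\ \mathbf{in}\ D$ to $a\ \mathbf{in}\ D$, and $a\ \mathbf{in}\ \{0\}$ to $a$.

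A rule is *permanent*, written $a\ \text{:-}\ l_1,\dots,l_k$, or *temporary*, written with the prefix $\mathbf{\#temp}$. Positive literals of the first two kinds above are *harmless*. Negated literals, counts and aggregates are not. Built-ins and aggregates are evaluated at the current point, over $\mathcal C$. Programs are safe and stratified: the rules defining a body predicate lie in the same or a lower stratum, and in a strictly lower one if the literal is not harmless.

A program $Q$ runs as follows [3,4]. At time $t$ it has stored sets $S_0,\dots,S_{t-1}$. It closes $I_t\cup B$ under its rules, stratum by stratum, and obtains the *streaming model* $M_t$. It then stores the set $S_t$ consisting of $I_t\cup B$ and the heads of the permanent ground rules whose bodies are true.

The *memory* of $Q$ is $\mu(Q)=wg$, where $w$ is its largest offset and $g$ is the number of ground atoms over its predicates. The *history* after an input consists of the last $w$ stored sets (all of them, if there are fewer), restricted to these predicates. Together with $B$ and the later input, it determines all later derivations. For a given input length, and also over all lengths at least $w$, there are at most $2^{\mu(Q)}$ histories.

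## 3 Framework

We recall the profiles of [4]. The *full* output at time $t$ of a LARS$_D$ program has $I_i\cup B\cup A(I,t)_i$ at point $i$. That of an LDSR program is

$$\langle S_0,\dots,S_{t-1},M_t,I_{t+1}\cup B,\dots,I_n\cup B\rangle.$$

The *bound* output is obtained by emptying the points after $t$, and the *atomic* output by emptying all points other than $t$.

Let $\phi$ be a profile. A *$\phi$-translation* of a program $P$ is a program of the other language whose $\phi$-output, restricted to the predicates of $P$, $I$ and $B$, equals that of $P$ for all $B,I,t$. It is *strict* if equality holds without the restriction. We call $P$ *(strictly) $\phi$-expressible* if it has such a translation. A fragment is expressible in the sense of [4] exactly when each of its programs is. Hence there is a largest expressible fragment in each case.

A *behaviour* is a pair of maps that assign to every $B$ and $u\in\Gamma^+$ two sets $\mathit{per}(u)\subseteq\mathit{cur}(u)$ of intensional atoms, over finitely many predicates. For an LDSR program $Q$ and $u=u_0\cdots u_t$, let $\mathit{cur}_Q(u)$ and $\mathit{per}_Q(u)$ be the intensional parts of $M_t$ and $S_t$. For $P\in$ LARS$_D$, let

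$$\mathit{cur}_P(u)=A(u,t)_t,\qquad \mathit{per}_P(u)=A(u\emptyset,t+1)_t,$$

where $u\emptyset$ is $u$ followed by an empty time point.

**Definition 1.** An LDSR program is *conservative* if the extensional part of $M_t$ is always $I_t\cup B$.

**Definition 2.** A program $P\in$ LARS$_D$ is

- *causal* if always $A(I,t)_t=\mathit{cur}_P(I_{|t})$;
- *stable* if it is causal, $\mathit{per}_P(u)\subseteq\mathit{cur}_P(u)$ for all $u$, and always $A(I,t)_i=\mathit{per}_P(I_{|i})$ for $i<t$;
- *confined* if it is stable and always $A(I,t)_i=\emptyset$ for $i>t$.

For strict translations we need one more notion. Given an assignment of positive integer *levels* to intensional predicates, let $X^j$ and $X^{<j}$ be the parts of a set $X$ of atoms at level $j$ and below level $j$.

**Definition 3.** Fix a behaviour, levels, a number $w\ge1$ and a background. For $u=u_0\cdots u_t$ and $u'=u'_0\cdots u'_{t'}$ with $t,t'\ge w$, write $u\preceq_j u'$ if the last $w+1$ letters of $u$ and $u'$ agree and, for $1\le d\le w$,

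$$\mathit{per}(u_{|t-d})^{<j}=\mathit{per}(u'_{|t'-d})^{<j},\qquad \mathit{per}(u_{|t-d})^{j}\subseteq\mathit{per}(u'_{|t'-d})^{j}.$$

The behaviour is *layered* if the levels and $w$ can be chosen so that, for all $B$ and $j$, the relation $u\preceq_j u'$ implies $\mathit{cur}(u)^j\subseteq\mathit{cur}(u')^j$ and $\mathit{per}(u)^j\subseteq\mathit{per}(u')^j$.

We can now state the results. All of them concern finite vocabularies.

**Theorem 1.** Let $\phi$ be any of the three profiles.

(a) An LDSR program is $\phi$-expressible if and only if it is strictly $\phi$-expressible, if and only if it is conservative. For the strict full case, the translation may use $\le$ on time terms.

(b) A LARS$_D$ program $P$ is (strictly) $\phi$-expressible if and only if it meets the condition in Table 1.

*Table 1. The largest fragments of LARS$_D$ expressible in LDSR.*

| $\phi$ | expressible | strictly expressible |
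|---|---|---|
| atomic | causal | causal, and $(\mathit{cur}_P,\mathit{per})$ is a layered behaviour for some $\mathit{per}$ |
| bound | stable | stable, and $(\mathit{cur}_P,\mathit{per}_P)$ is layered |
| full | confined | confined, and $(\mathit{cur}_P,\mathit{per}_P)$ is layered |

**Theorem 2.** Let $k=3$ for the atomic profile, and $k=2$ for the bound and full profiles. Every $\phi$-expressible LARS$_D$ program of size $s$ has a $\phi$-translation, not necessarily strict, of memory at most $\exp_k(s^{O(1)})$. For every $m\ge1$ there is a $\phi$-expressible LARS$_D$ program of size $m^{O(1)}$ all of whose $\phi$-translations have memory at least $\exp_k(m)$.

**Theorem 3.** Given a program known to be in LARS$_D$, with size measured as in Section 2.1, each of the six conditions of Table 1 is 2EXPSPACE-hard to decide. The five conditions other than the strict atomic one are 2EXPSPACE-complete.

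Theorem 1 is derived in the next two subsections. Theorem 2 follows from Propositions 3 and 4. Theorem 3 is proved in Appendix B.8.

### 3.1 LARS$_D$ to LDSR

We begin with necessity.

**Proposition 1.** Let $Q$ be a $\phi$-translation of $P\in$ LARS$_D$. Then $P$ is causal, stable or confined, according as $\phi$ is atomic, bound or full. If the translation is strict, then $Q$ is conservative and $\mathit{cur}_Q=\mathit{cur}_P$; for $\phi\ne$ atomic, also $\mathit{per}_Q=\mathit{per}_P$.

*Proof.* Comparing the outputs at $t$ gives $A(I,t)_t=\mathit{cur}_Q(I_{|t})\cap H_P$, so $P$ is causal. Under the bound and full profiles we also have $A(I,t)_i=\mathit{per}_Q(I_{|i})\cap H_P$ for $i<t$. Hence $\mathit{per}_P(u)=\mathit{per}_Q(u)\cap H_P\subseteq\mathit{cur}_P(u)$, and $P$ is stable. The full output of $Q$ has no intensional atom after $t$, which gives confinement. For a strict translation the intersections with $H_P$ can be dropped, and the extensional part of $M_t$ is $I_t\cup B$. ∎

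The definitions of the outputs give the following converse.

> $(*)$ Suppose that $P$ has the property that Proposition 1 associates with $\phi$, and that $Q$ is conservative. Suppose that $\mathit{cur}_Q$ and, for $\phi\ne$ atomic, $\mathit{per}_Q$ arise from $\mathit{cur}_P$ and $\mathit{per}_P$ by adding atoms with fresh predicates. Then $Q$ is a $\phi$-translation of $P$. It is strict if nothing is added.

**Proposition 2.** A behaviour is that of a conservative LDSR program if and only if it is layered.

The levels correspond to strata. A stratum can test its own past only positively, which explains the inclusions in Definition 3. The proof is in Appendix A.1.

**Proposition 3.** A causal program of size $s$ has an atomic-translation of memory $\exp_3(s^{O(1)})$. A stable program has a bound-translation, and a confined program has a full-translation, of memory $\exp_2(s^{O(1)})$.

The proof, in Appendix B.3, recognizes answer streams by a finite automaton and keeps its state in auxiliary atoms. Propositions 1 and 3 give the first column of Table 1. Propositions 1 and 2 and $(*)$ give the second. This proves Theorem 1(b).

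The following programs show that the six fragments are pairwise different. They belong to LARS$_D$ by Lemma 2 in Appendix B.1.

- The program $\{@_Tb\leftarrow\mathit{now}(T+1)\}$ is not stable. The empty program is a strict atomic-translation of it.
- The program $\{@_Tb\leftarrow\top\}$ is not confined. The fact $b$ is a strict bound-translation of it.
- The parity program
$$@_T\mathit{odd}\leftarrow\mathit{now}(T'),\ T\le T',\ \neg(@_Te\leftrightarrow @_{T-1}\mathit{odd})$$
is confined but not strictly atomic-expressible. Given $w$, take $u=\emptyset^{w+1}\{e\}$ and $u'=\{e\}\emptyset^w\{e\}$. On the proper prefixes of $u$ the value of $\mathit{cur}_P$ is empty, and so is that of any candidate $\mathit{per}$. Thus $u\preceq_ju'$ for the level $j$ of $\mathit{odd}$. However, $\mathit{odd}$ belongs to $\mathit{cur}_P(u)$ and not to $\mathit{cur}_P(u')$.

The bounds of Proposition 3 are optimal up to the polynomial in the exponent.

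**Proposition 4.** For every $m\ge1$ there are two propositional LARS$_D$ programs of size $m^{O(1)}$ that do not use $\le$. One is causal, and its atomic-translations have memory at least $\exp_3(m)$. The other is confined, and its atomic-translations have memory at least $\exp_2(m)$.

Both programs build a counter with a triply exponential period (Appendix B.6). Bound- and full-translations are in particular atomic-translations, so Theorem 2 follows.

Finally, the dependence of the translations on the constants cannot be avoided, as Appendix B.7 shows.

**Proposition 5.** There is a program that is causal and in LARS$_D$ over every set of constants $\{1,\dots,m\}$, such that no single LDSR program is an atomic-translation of it for all sufficiently large $m$.

### 3.2 LDSR to LARS$_D$

The largest fragment in [4] is $F_4$, which forbids extensional predicates in rule heads. It is shown there to be bound-expressible with auxiliary predicates. Its programs are conservative, so the next result makes it strictly expressible under every profile.

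**Proposition 6.** An atomic-expressible LDSR program is conservative. A conservative LDSR program is strictly full-expressible.

*Proof.* The first claim is the argument of [4, Proposition 2]: an answer stream adds no extensional atoms.

Let $Q$ be conservative, and let $w\ge1$ bound its offsets. For a background $B$ and a word $u=u_0\cdots u_r$, put $h=\min(r,w)$. Let $\eta_{B,u}(T)$ be the conjunction of:

- the literals over $G_B$ that describe $B$;
- for $0\le d\le h$, the formula $@_{T-d}\alpha$, where $\alpha$ describes $u_{r-d}$ by literals over $G_S$;
- for $1\le d\le h$, the formula $@_{T-d}\beta$, where $\beta$ describes $\mathit{per}_Q(u_{|r-d})$ by literals over the intensional ground atoms of $Q$;
- the comparison $T=r$, if $r<w$.

There are finitely many such formulas. Since $Q$ is conservative, each specifies the background, the history and the current input. It therefore determines $\mathit{cur}_Q(u)$ and $\mathit{per}_Q(u)$. The translation has the rules

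$$\begin{aligned}
@_Ta&\leftarrow\eta_{B,u}(T),\ \mathit{now}(T'),\ T\le T' &&\text{for }a\in\mathit{per}_Q(u),\\
@_Ta&\leftarrow\eta_{B,u}(T),\ \mathit{now}(T)&&\text{for }a\in\mathit{cur}_Q(u).
\end{aligned}$$

Bodies read intensional atoms only at points before $T$. By Lemma 2 there is a unique answer stream, computed in order of time. By induction it has $\mathit{per}_Q(I_{|i})$ at each $i<t$ and $\mathit{cur}_Q(I_{|t})$ at $t$. No rule derives an atom after $t$. This is the full output of $Q$. ∎

A strict full-translation is also a translation in the other five senses, so Theorem 1(a) follows.

Those five cases do not need $\le$. Dropping the guard $\mathit{now}(T'),\,T\le T'$ affects only points after $t$, and gives a strict bound-translation. Replacing the guard by $@_T\mathit{act}$, with a fresh atom defined by $@_T\mathit{act}\leftarrow\mathit{now}(T)\vee@_{T+1}\mathit{act}$, gives a non-strict full-translation.

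Conservativeness is decidable, by exploring the finitely many reachable histories.

## 4 Conclusion

Over a finite vocabulary, Theorem 1 describes exactly which programs can be moved between LARS$_D$ and LDSR. Our translations are ground in the constants and can be very large, whereas those of [4] work rule by rule. Theorem 2 and Proposition 5 show that translations from LARS$_D$ can be neither small nor independent of the constants in general.

It remains open whether strict atomic expressibility of LARS$_D$ programs is decidable. The difficulty is that a translation may choose which output atoms to store, and can use this choice as hidden memory.

## A Details on the translations into LDSR

We use three tests, all of which mention only extensional predicates.

- *The background is $B$.* For each $a\in G_B$, use $a$ or $\mathtt{not}\ a$.
- *Point $t-d$ exists and has input $x$.* Use $a\ \mathbf{in}\ \{d\}$ for $a\in x$, and $\mathtt{not}\ a\ \mathbf{always\ in}\ \{d\}$ for $a\in G_S\setminus x$.
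- *Point $t-d$ does not exist.* Use $e\ \mathbf{always\ in}\ \{d\}$ together with $\mathtt{not}\ e\ \mathbf{in}\ \{d\}$.

### A.1 Proof of Proposition 2

Let $Q$ be conservative. Rules with extensional heads add nothing, so we delete them. Give each head predicate, as its level, the highest stratum that contains one of its rules. Moving every rule to the level of its head again yields a stratification. Let $w\ge1$ bound the offsets.

Suppose $u\preceq_ju'$, and consider the last step of the two runs. Their windows agree on extensional atoms and on stored atoms below level $j$. By induction on the strata, the two streaming models agree below level $j$. A non-harmless literal in a rule of level $j$ therefore has the same value in both runs.

Harmless literals are monotone, and the stored atoms of level $j$ for $u$ are included in those for $u'$. Hence the closure at level $j$ for $u$ is included in that for $u'$. Every ground rule of level $j$ whose body is true for $u$ then has a true body for $u'$. This gives both inclusions of Definition 3.

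Conversely, take a layered behaviour with its levels and $w$. For every $B$, word $u=u_0\cdots u_t$, level $j$ and atom $a\in\mathit{cur}(u)^j$, write a rule with head $a$. It is permanent if $a\in\mathit{per}(u)$ and temporary otherwise. With $h=\min(t,w)$, its body contains:

- the tests for $B$ and for the inputs $u_{t-d}$, for $0\le d\le h$;
- if $t<w$, the test that the point at offset $t+1$ does not exist;
- for $1\le d\le h$ and each ground atom $b$ of level below $j$, the literal $b\ \mathbf{in}\ \{d\}$ or its negation, according as $b\in\mathit{per}(u_{|t-d})$ or not;
- for $1\le d\le h$ and each $b\in\mathit{per}(u_{|t-d})^j$, the literal $b\ \mathbf{in}\ \{d\}$.

Only finitely many distinct rules arise. They are ground, stratified by the levels, and have intensional heads.

We show by induction on the input $u'$ that this program has the given behaviour. Assume that the sets stored for the proper prefixes of $u'$ are correct. Then the rules written for $u'$ fire. If a rule written for $u$ and $j$ fires, then $u=u'$ or $u\preceq_ju'$. In both cases its head lies in $\mathit{cur}(u')$, and it lies in $\mathit{per}(u')$ if the rule is permanent. ∎

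### A.2 Statement and proof of Lemma 1

An *$N$-state machine* for a behaviour consists, for each $B$, of a deterministic automaton over $\Gamma$ with at most $N$ states. Its state after $u\in\Gamma^*$, together with the next letter $x$, must determine $\mathit{cur}(ux)$ and $\mathit{per}(ux)$.

**Lemma 1.** If a behaviour has an $N$-state machine, with $N\ge2$, then some conservative LDSR program with offsets at most $1$ has this behaviour up to $2\lceil\log_2N\rceil$ fresh propositional atoms.

*Proof.* Encode a state $z$ by bits $z_i$, and take fresh atoms $c_{i,0},c_{i,1}$. For each $B$, reachable state $z$ and letter $x$, form a body from the tests for $B$ and $x$ and the literals $c_{i,z_i}\ \mathbf{in}\ \{1\}$. With this body, derive permanently the code of the successor state and the atoms of $\mathit{per}$. Derive temporarily the other atoms of $\mathit{cur}$.

For the initial state, add the same rules with the state literals replaced by the test that point $t-1$ does not exist. Only extensional atoms are negated, so the program is stratified. By induction, exactly one of these bodies holds at each time point, and it describes the correct transition. ∎

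## B Proofs

### B.1 Statement and proof of Lemma 2

**Lemma 2.** Fix $B,I,t$. Suppose that the head of every ground rule is $a$ or $@_ia$, with $a$ intensional and $0\le i\le n$. Identify it with the pair $(a,t)$ or $(a,i)$. Suppose that the pairs can be linearly ordered so that each body depends only on $B$, $I$ and the pairs preceding its head. Then there is a unique answer stream. It is obtained by going through the pairs in order, adding a pair when some rule for it has a true body.

*Proof.* The resulting interpretation $A$ is a model. By induction along the order, every model of its reduct that is contained in $A$ contains all pairs of $A$. So $A$ is an answer stream.

Let $A'$ be another one, and take the first pair on which they differ. The rules for this pair have the same body values in both. If the pair is in $A$, then $A'$ violates one of these rules. Otherwise no rule in the reduct of $A'$ has this head, and deleting the pair from $A'$ gives a smaller model of that reduct. ∎

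### B.2 Statement and proof of Lemma 3

Encode an input $I$, an interpretation with intensional part $A$, and a time $t$ as a word over $\Gamma\times2^{H_P}\times\{0,1\}$. The last component is $1$ exactly at $t$.

**Lemma 3.** For a program $P$ of size $s$ and a background $B$, the encodings of answer streams are accepted by a deterministic automaton $\mathcal D$ with $\exp_3(s^{O(1)})$ states. Its states, transitions and acceptance condition can be computed in space $\exp_2(s^{O(1)})$.

*Proof.* Instantiate the ordinary variables, leaving the time variables. This gives $2^{s^{O(1)}}$ rules of size $O(s)$. For each such rule, we build a nondeterministic automaton with $2^{s^{O(1)}}$ states that guesses values for the time variables and computes the truth values of the body and the head.

The automaton marks one position for each time variable. For each time term it marks the position that the term denotes, if there is one. It also guesses the truth values of the comparisons. The correctness of each of these guesses depends only on the order of the marks and on distances, counted up to $2s$, between marks and from the ends of the word. So each is checked with polynomially many states.

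When $J=[0,n]$, the value of a subformula $\Diamond\beta$, $\Box\beta$ or $@_\tau\beta$ does not depend on the current point. The automaton guesses all these values at the start.

Given the guesses, the value of any subformula at $([0,n],i)$ is determined by the marks and the rule's atoms at the positions in $[i-s,i]$. Indeed, a window at $i$ selects a subinterval of $[i-w,i]$, and modalities inside it stay there. The operator $\triangleright$ restores the whole timeline at a point of that subinterval, where the same argument applies again. The window widths add up to at most $s$.

The automaton stores this information for the last $s+1$ positions. It evaluates each $\beta$ at every position, and at the end it checks the guessed values. By induction on subformulas, exactly the correct guesses pass. The values of the body and the head are recorded at $t$.

Taking unions over the rules gives two nondeterministic automata with $2^{s^{O(1)}}$ states. The first accepts $(I,A,t)$ if some ground rule is violated. The second runs two copies with the same marks. It accepts $(I,A,A',t)$ if some ground rule has its body true in both $A$ and $A'$ and its head false in $A'$.

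Complement the second automaton by the subset construction, require $A'\subsetneq A$, and project $A'$ away. The result has $\exp_2(s^{O(1)})$ states and accepts when the reduct of $A$ has a smaller model. Let $\mathcal D$ be the product of its complement, the complement of the first automaton, and a check that exactly one time is marked.

A state of $\mathcal D$ has $\exp_2(s^{O(1)})$ bits and a letter has $2^{s^{O(1)}}$ bits. All the steps can be carried out by enumeration within the stated space. ∎

### B.3 Proof of Proposition 3

Let $P$ be causal. For $u\in\Gamma^*$, let $Z(u)$ be the set of states that $\mathcal D$ reaches on the words with input component $u$ and last component everywhere $0$. The set $Z(ux)$ is determined by $Z(u)$ and $x$.

Since the answer stream is unique, $\mathit{cur}_P(ux)$ is the only set $c$ such that the letter $(x,c,1)$ leads from some state of $Z(u)$ to acceptance. Thus the behaviour $(\mathit{cur}_P,\emptyset)$ has a machine with $\exp_4(s^{O(1)})$ states. Lemma 1 and $(*)$ give an atomic-translation of memory $\exp_3(s^{O(1)})$.

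If $P$ is stable, the subset construction is unnecessary. Let $z(u)$ be the state of $\mathcal D$ after the letters $(u_i,\mathit{per}_P(u_{|i}),0)$. Stability and uniqueness give two facts:

- $\mathit{cur}_P(ux)$ is the only $c$ such that $(x,c,1)$ leads from $z(u)$ to acceptance;
- $\mathit{per}_P(ux)$ is the only $c'$ such that, for some $c$, the word $(x,c',0)(\emptyset,c,1)$ leads from $z(u)$ to acceptance.

So $z(u)$ and $x$ determine both sets, and hence also $z(ux)$. This is a machine for $(\mathit{cur}_P,\mathit{per}_P)$ with $\exp_3(s^{O(1)})$ states, computable in space $\exp_2(s^{O(1)})$. Lemma 1 and $(*)$ give a bound-translation of memory $\exp_2(s^{O(1)})$. It is a full-translation if $P$ is confined. ∎

### B.4 Statement and proof of Lemma 4

Consider *positions* $0,\dots,t$, each labelled by a subset of a finite set $X$ of propositional atoms. A sentence is *simple* if it has the form

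$$\forall p_1\cdots p_k\ \exists q_1\cdots q_l\ \psi,$$

where $\psi$ is a Boolean combination of formulas $x(v+d)$, $\mathit{pos}(v+d)$, $v=v'$ and $v\le p_i$. Here $x\in X$, $d\in\mathbb Z$, and $v,v'$ are variables. The formula $\mathit{pos}(v+d)$ says that $v+d$ is a position, and $x(v+d)$ is false if it is not. Simple sentences are closed under conjunction.

In the *forward* layout, position $p$ is time point $p$. In the *backward* layout, it is time point $t-p$.

**Lemma 4.** Let $\Psi$ be a simple sentence with exactly one model for each $t$. For either layout there is a propositional LARS$_D$ program of polynomial size, without $\le$, with the following answer stream at $t$. It has no intensional atoms after $t$. At each point up to $t$, it has the label $\xi$ of the corresponding position, the atoms $\bar x$ for $x\in X\setminus\xi$, and a fixed set of further atoms.

Moreover, let $\mathit{out}$ be fresh and let $\beta$ mention only atoms of $X$ and input atoms. Adding the rule $\mathit{out}\leftarrow\beta$ changes the answer stream only by adding $\mathit{out}$ at $t$ when some instance of $\beta$ holds.

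*Proof.* Take fresh atoms $\mathit{act},\mathit{sat},y_1,\dots,y_k$ and $\bar x$ for $x\in X$. Obtain $\psi^*$ from $\psi$ as follows.

- Replace $p_i$ by a time variable $T_i$, and $q_j$ by a time variable $U_j$. Write $V$ for the time variable replacing $v$.
- Replace $x(v+d)$ by $@_{V\pm d}\,x$ and $\mathit{pos}(v+d)$ by $@_{V\pm d}\,\mathit{act}$, with the sign given by the layout.
- Replace $v\le p_i$ by $@_Vy_i$ in the forward layout, and by $\neg@_Vy_i\vee V=T_i$ in the backward layout.

Let $\Phi$ consist of the formulas $@_0y_i$ and $@_{T+1}y_i\to@_Ty_i$ for each $i$, and the formula

$$\Big(\bigwedge_i(@_{T_i}y_i\wedge\neg@_{T_i+1}y_i)\wedge\bigwedge_j@_{U_j}\mathit{act}\Big)\to\neg\psi^*.$$

The program has the rule $\mathit{sat}\leftarrow\neg\mathit{sat}$, and the following formulas as rules with empty bodies:

1. $\mathit{act}$, and $@_{T+1}\mathit{act}\to@_T\mathit{act}$, and $\neg(\mathit{now}(T)\wedge@_{T+1}\mathit{act})$;
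2. $\Box(x\to\mathit{act})$ and $\Box(\bar x\leftrightarrow(\mathit{act}\wedge\neg x))$, for $x\in X$;
3. $\Box(y\to\mathit{act})$ and $\mathit{sat}\to\Box(\mathit{act}\to y)$, for $y\in\{\mathit{sat},y_1,\dots,y_k\}$;
4. $\mathit{sat}\vee\varphi$, for $\varphi\in\Phi$.

By (1), $\mathit{act}$ holds exactly on $[0,t]$. Given (1)–(3), $\Phi$ says that each $y_i$ holds on a nonempty initial segment of $[0,t]$, and that the endpoints give values of the $p_i$ for which no $q_1,\dots,q_l$ satisfy $\psi$. So the $y_i$ can be chosen to satisfy $\Phi$ exactly when the labelling violates $\Psi$.

Every model of the program has $\mathit{sat}$ at $t$. By (3), it has $\mathit{sat}$ and all the $y_i$ throughout $[0,t]$. Thus the models over the atoms of the program correspond to the labellings of $[0,t]$, and their reduct is (1)–(4).

A smaller model of the reduct has the same $\mathit{act}$, by (1). It has the same labelling, because $x$ and $\bar x$ are complementary. By (3) it must therefore lack $\mathit{sat}$ at $t$, and by (4) it satisfies $\Phi$. Conversely, if the labelling violates $\Psi$, we obtain a smaller model by deleting $\mathit{sat}$ everywhere and choosing the $y_i$ to satisfy $\Phi$. So the answer streams correspond to the models of $\Psi$.

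For the last claim, a model and all smaller models of its reduct have the same labelling, and hence agree on $\beta$. The atom $\mathit{out}$ is thus forced at $t$ in all of them or in none. Minimality removes its unforced occurrences. ∎

### B.5 Statement and proof of Lemma 5

Let $m\ge1$, $L=2^m$ and $K=L2^L$. Take a finite alphabet $\Delta$, a symbol $\sqcup\in\Delta$, a word $\omega\in\Delta^*$ of length at most $K$, and a map $f:\Delta^4\to\Delta$. Put $\sigma_{-1}=\sqcup$, let $\sigma_0\cdots\sigma_{K-1}$ be $\omega$ padded with $\sqcup$, and let

$$\sigma_p=f(\sigma_{p-K-1},\sigma_{p-K},\sigma_{p-K+1},\sigma_{p-1})\qquad(p\ge K).$$

We view $\sigma$ as a sequence of *rows* of length $K$.

**Lemma 5.** One can construct, in time polynomial in $m,|\Delta|,|\omega|$, a simple sentence with exactly one model for each $t$. In this model the label of position $p$ consists of $\sigma_p$ and of auxiliary atoms that depend only on $p\bmod K$.

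*Proof.* Let $\mathit{num}(p)=\lfloor p/L\rfloor\bmod2^L$. The intended auxiliary labels are:

- $\mathit{off}(p)=p\bmod L$, written with $m$ atoms;
- $\mathit{bit}(p)$, the binary digit of $\mathit{num}(p)$ of weight $2^{\mathit{off}(p)}$;
- $\mathit{one}(p)$, saying that this digit and all lower ones are $1$.

We abbreviate

$$\begin{aligned}
\mathit{carry}(p)&:=(\mathit{off}(p)=0)\vee\mathit{one}(p-1),\\
\mathit{next}(p)&:=\neg(\mathit{bit}(p)\leftrightarrow\mathit{carry}(p)),\\
\mathit{start}(p)&:=(\mathit{off}(p)=0)\wedge\mathit{one}(p-1).
\end{aligned}$$

For the intended labels, $\mathit{next}(p)$ equals $\mathit{bit}(p+L)$, and $\mathit{start}$ holds exactly at the positive multiples of $K$.

Let $D_L(p',p)$ say that $p'<p$, that $\mathit{off}(p')=\mathit{off}(p)$, and that no position strictly between them has this value of $\mathit{off}$. When $\mathit{off}$ is correct, this means $p=p'+L$.

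Let $D_K(p',p,p_1,p_2)$ be the conjunction of:

- $p'<p$, $\mathit{off}(p')=\mathit{off}(p)$, $D_L(p_1,p)$ and $D_L(p',p_2)$;
- for all $q\in[p_1,p)$ and $q'\in[p',p_2)$ with $\mathit{off}(q)=\mathit{off}(q')$, we have $\mathit{bit}(q')\leftrightarrow\mathit{next}(q)$;
- at most one $q\in(p',p]$ satisfies $\mathit{start}(q)$.

We claim that, when the auxiliary labels are correct, suitable $p_1,p_2$ exist exactly when $p=p'+K$. The second item says that the intended bits on $[p,p+L)$ equal those on $[p',p'+L)$. With $b=\mathit{off}(p)$, the former are the digits of $\mathit{num}(p)$ of weight at least $2^b$, followed by the $b$ lowest digits of $\mathit{num}(p)+1$. These determine $\mathit{num}(p)$. So the second item amounts to $p\equiv p'\pmod K$. The interval $(p',p]$ then contains $(p-p')/K$ starts, and the third item forces $p=p'+K$. Conversely, if $p=p'+K$, then $p-L$ and $p'+L$ are positions and all three items hold.

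The sentence is the universal closure of the following conditions.

1. $\mathit{off}(0)=0$, and $\mathit{off}(p)\equiv\mathit{off}(p-1)+1\pmod L$ for $p>0$. Also $\mathit{one}(p)\leftrightarrow(\mathit{bit}(p)\wedge\mathit{carry}(p))$.
2. If no $q$ with $0<q\le p$ has $\mathit{off}(q)=0$, then $\neg\mathit{bit}(p)$. If $D_L(p',p)$, then $\mathit{bit}(p)\leftrightarrow\mathit{next}(p')$.
3. Each position has exactly one symbol of $\Delta$. If no $q\le p$ satisfies $\mathit{start}(q)$, then $p$ has the symbol of the padded word $\omega$ at index $p$.
4. If $D_K(p',p,p_1,p_2)$, then the symbol at $p$ is $f$ applied to the symbols at $p'-1,p',p'+1,p-1$. A missing position is read as $\sqcup$.

The test $p=j$ is $\mathit{pos}(p-j)\wedge\neg\mathit{pos}(p-j-1)$, and it is needed only for $j\le|\omega|$. Every antecedent is universal and every consequent is quantifier-free. Every order comparison between variables involves one of $p,p',p_1,p_2$. So the prenex form is a simple sentence of polynomial size.

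The intended labelling is a model. In any model, condition 1 fixes $\mathit{off}$. Conditions 1 and 2 then fix $\mathit{bit}$ and $\mathit{one}$, by induction on $p$. Finally, conditions 3 and 4 fix the symbols. ∎

Combine Lemmas 4 and 5 in the forward layout. The resulting program has $A(I,t)_i=\ell_i$ for $i\le t$, where the sequence $\ell$ does not depend on $B,I,t$. It derives nothing after $t$, so it is confined.

The sequence $\ell$ is ultimately periodic, because $p\bmod K$ and the last $K+1$ symbols evolve deterministically in a finite set. Let it have preperiod $a$ and period $\pi$. Use a single level and $w=a+\pi$. Then $u\preceq_1u'$ implies

$$\ell_t=\ell_{t-\pi}\subseteq\ell_{t'-\pi}=\ell_{t'}.$$

So the behaviour is layered. By Theorem 1, **every such forward program is strictly full-expressible**.

### B.6 Proof of Proposition 4

Take $\Delta=\{\#,0,1,\hat0\}$, $\omega=\#$ and $\sqcup=0$. The symbol $\hat0$ stands for a zero that passes on a carry. Define

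$$f(\alpha,\beta,\gamma,\delta)=\begin{cases}
\#&\text{if }\beta=\#,\\
\hat0&\text{if }\beta=1\text{ and }\delta\in\{\#,\hat0\},\\
1&\text{if }\beta=1\text{ and }\delta\in\{0,1\},\\
1&\text{if }\beta\in\{0,\hat0\}\text{ and }\delta\in\{\#,\hat0\},\\
0&\text{otherwise.}
\end{cases}$$

Row $r$ consists of $\#$ followed by $r\bmod2^{K-1}$ in binary, lowest digit first. It ends in $\hat0$ exactly when $r$ is a positive multiple of $2^{K-1}$. Put $R=K2^{K-1}$, so that $R\ge2^K\ge\exp_3(m)$. The factor $\hat0\#$ ends exactly at the positions $K+jR$ with $j\ge1$.

*The confined program.* Use the forward layout, and let $Q$ be an atomic-translation. Run $Q$ with an empty background on an input of empty sets. Its history eventually evolves deterministically among at most $2^{\mu(Q)}$ values. Its output is therefore ultimately periodic, with period at most $2^{\mu(Q)}$. Because of the factor $\hat0\#$, this period is a multiple of $R$. Hence $\mu(Q)\ge K\ge\exp_2(m)$.

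*The causal program.* Use the backward layout, and add the rule

$$\mathit{out}\leftarrow@_T(e\wedge\#),\ @_{T+1}\hat0.$$

The other intensional atoms at $t$ are constant. The atom $\mathit{out}$ holds at $t$ exactly when $e\in I_{t-K-jR}$ for some $j\ge1$ with $K+jR\le t$. So the program is causal.

Take any word $u\in\{\emptyset,\{e\}\}^R$ and continue it with empty sets. For $0\le i<R$, the atom $\mathit{out}$ holds at time $i+K+R$ exactly when $e\in u_i$. An atomic-translation $Q$ must therefore have different histories after these $2^R$ words. Hence $\mu(Q)\ge R\ge\exp_3(m)$. ∎

### B.7 Proof of Proposition 5

Let $c$ be a unary stream predicate, and consider the program

$$\begin{aligned}
@_T\mathit{old}&\leftarrow\mathit{now}(T+1)\vee@_{T+1}\mathit{old},\\
@_T\mathit{diff}&\leftarrow@_T\mathit{old},\ \neg(c(X)\leftrightarrow@_Tc(X)),\\
\mathit{rep}&\leftarrow\Diamond(\mathit{old}\wedge\neg\mathit{diff}).
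\end{aligned}$$

Lemma 2 applies, with $\mathit{old}$ ordered by decreasing time and followed by $\mathit{diff}$ and $\mathit{rep}$. The only atom that can be derived at $t$ is $\mathit{rep}$. It is derived exactly when the current set of $c$-atoms has occurred before. So the program is causal.

Over $m$ constants, take for each nonempty family of sets of $c$-atoms a word of length $2^m$ that lists exactly its members. One more letter distinguishes any two of these $2^{2^m}-1$ words. Every atomic-translation thus has memory at least $2^m$. The memory of a fixed LDSR program is polynomial in $m$. ∎

### B.8 Proof of Theorem 3

*Upper bounds.* We use Savitch's theorem [12]: for space-constructible $S\ge\log n$, nondeterministic space $S$ is contained in deterministic space $O(S^2)$. It therefore suffices to detect the failure of a condition nondeterministically in space $\exp_2(s^{O(1)})$.

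A failure of causality or stability consists of a background and two words accepted by $\mathcal D$. Their inputs share a prefix, and their labels at the last position of that prefix violate an equation or inclusion of Definition 2. A failure of the additional condition for confinement consists of one accepted word with a nonempty label after $t$. We guess these words letter by letter and store only the current states of $\mathcal D$. By Lemma 3 this takes the required space.

For the strict bound and strict full cases, first check stability or confinement. Then use the machine for $(\mathit{cur}_P,\mathit{per}_P)$ from Appendix B.3, which has at most $N=\exp_3(s^{O(1)})$ states. Enumerate the assignments of levels in $\{1,\dots,s\}$.

For each $B$ and $j$, form a graph on pairs of reachable states. A letter $x$ gives an edge from $(z,z')$ to the pair of successors if the two $\mathit{per}$ outputs agree below level $j$ and the first is included in the second at level $j$. Call a pair *bad* if, for some letter, its outputs violate one of the two inclusions required at level $j$ by Definition 3.

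The condition of Definition 3 fails for $w$ exactly when, for some $B$ and $j$, a walk of $w$ edges ends in a bad pair. A walk of $N^2$ edges repeats a vertex. By repeating a cycle and taking final segments, it yields such walks of every length. So the chosen levels work for some $w$ if and only if they work for $w=N^2$. The reachability of the initial pair, and the walk itself, can be guessed with counters of $\exp_2(s^{O(1)})$ bits.

*Lower bound.* Take a language in 2EXPSPACE, decided by a deterministic one-tape machine. On input $x$ it uses at most $\exp_2(m)$ cells, for some $m\geq|x|+1$ polynomial in $|x|$. Since $K\ge\exp_2(m)+2$, we can place its tape in a row so that the head never visits the first or last cell.

Let $\Delta$ consist of the tape symbols and the pairs of a state and a tape symbol. Let $\omega$ be the initial configuration and $\sqcup$ the blank. Let $f$ be the usual local transition map, which ignores its fourth argument and leaves halting configurations unchanged. A neighbour affects $f$ only if it carries the head, so arguments that cross a row boundary have no effect. The rows of $\sigma$ are therefore the successive configurations.

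Build the forward program of Appendix B.5 and add the rule

$$\mathit{out}\leftarrow\mathit{acc},\ \Diamond e,$$

where $\mathit{acc}$ is the disjunction of the symbols containing an accepting state. This takes polynomial time, and the result is in LARS$_D$ by Lemma 4.

If the machine rejects $x$, the new rule never fires. The program is then strictly full-expressible by Appendix B.5, and so satisfies all six conditions.

If the machine accepts $x$, take a time $t$ at which $\mathit{acc}$ holds. On the input $\emptyset^{t+1}$ the atom $\mathit{out}$ is false at $t$, while on $\emptyset^{t+1}\{e\}$ it is true at $t$. The program is then not causal, and so satisfies none of the six conditions.

Since 2EXPSPACE is closed under complement, all six problems are 2EXPSPACE-hard. ∎
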